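# Subdifferentials of perturbed distance functions via Lipschitz minorants

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Xu computed the Fréchet and proximal subdifferentials of the perturbed distance function $d_S^J$ at a point that solves its own perturbed optimization problem, assuming that this problem is well-posed and that the center locally Lipschitz constant of $J$ at the point is less than one. We give a short proof of both formulas under the same assumptions. It bounds $d_S^J$ from below by the minimum of an affine function and a downward cone, and it uses no approximate solutions of nearby problems.

**Keywords** Perturbed distance function · Fréchet subdifferential · Proximal subdifferential · Lipschitz minorant · Well-posedness

**Mathematics Subject Classification** 49J52 · 46N10 · 49K27

## 1 Introduction

Consider a real Banach space $X$, a nonempty closed set $S\subset X$ and a lower semicontinuous function $J:S\to\mathbb R$. The associated perturbed distance function is

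$$d_S^J(x)=\inf_{y\in S}\{\|x-y\|+J(y)\},\qquad x\in X, \tag{1.1}$$

and $\min_J(x,S)$ denotes the minimization problem in (1.1). For $J\equiv0$ these are the distance function $d_S$ and the problem of best approximation.

The problem $\min_J(x,S)$ goes back to Baranger [1] and Bidaut [2]; see Cobzas [6] for the generic existence of solutions. For $d_S$, the Clarke subdifferential was studied by Burke, Ferris and Qian [4], the Fréchet subdifferential by Kruger [10] and Ioffe [8], and the proximal subdifferential by Bounkhel and Thibault [3]. For general $J$, Wang, Li and Xu [16, Theorems 3.2 and 3.3] proved that

$$\partial^F d_S^J(x)=\partial^F(J+\delta_S)(x)\cap\mathbb B^*,\qquad \partial^P d_S^J(x)=\partial^P(J+\delta_S)(x)\cap\mathbb B^*, \tag{1.2}$$

provided that $x$ solves $\min_J(x,S)$, this problem is well-posed, and the center locally Lipschitz constant of $J$ at $x$ is less than one. Later papers treat limiting subdifferentials [12], perturbed minimal time functions [9,17] and general infimal convolutions [7,13,14].

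The proof in [16] selects an approximate solution of $\min_J(z,S)$ for each $z$ near $x$. It shows that these points approach $x$, estimates the rate, and carries the selection errors through the subgradient inequality, once for each subdifferential. Nam [13, Theorems 2.3 and 3.1] allows more general kernels than the norm and gives two arguments by contradiction, again with approximate solutions. He assumes the center Lipschitz condition on all of $S$, which for (1.1) is the situation of Corollary 3.1 below.

Our aim is a simpler proof of (1.2) under the hypotheses of [16]. Normalize so that $x=0$ and $J(0)=0$. For a subgradient $x^*$ of $J+\delta_S$ with $\|x^*\|\le1$, and suitable constants $a$ and $b$, the function

$$h(y)=\min\{\langle x^*,y\rangle-a,\ b-\|y\|\}$$

lies below $J$ on $S$. Being 1-Lipschitz, it lies below $d_S^J$ on $X$, and this is the required subgradient inequality. No points are selected, no stability result for nearby problems is needed, and one estimate gives both formulas. In the proximal case the constant in this estimate is the best possible over all Banach spaces (Example 3.1).

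Two ingredients are borrowed. The first is the classical fact that (1.1) dominates every 1-Lipschitz minorant of $J$; see McShane [11] and the Pasch–Hausdorff envelope in [15, Example 9.11]. It also underlies Clarke's exact penalization [5, Proposition 2.4.3]. The second is the use of the center Lipschitz condition to obtain linear growth of $\|y\|+J(y)$, as in [16] and [13]. What we add is the choice of $h$ and the resulting proof, which uses no external result. Our comparison of proofs is with [16] and [13], the Fréchet theorem of the latter being restated in [14]; we have not examined the full texts of [7,9,12,17].

## 2 Preliminaries

We write $\mathbb B^*$ for the closed unit ball of the dual space $X^*$, and $\boldsymbol B(x,\rho)$ for the open ball in $X$ with center $x$ and radius $\rho$. The function $J+\delta_S$ equals $J$ on $S$ and $+\infty$ elsewhere.

**Definition 2.1** Let $g:X\to\mathbb R\cup\{+\infty\}$ be finite at $x$, and let $\sigma,p>0$. We call $x^*\in X^*$ a *$(\sigma,p)$-subgradient* of $g$ at $x$ if

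$$\langle x^*,y-x\rangle\le g(y)-g(x)+\sigma\|y-x\|^p\quad\text{for all $y$ near $x$.}$$

In these terms the usual subdifferentials are as follows.

1. The Fréchet subdifferential $\partial^Fg(x)$ consists of the $x^*$ that are $(\sigma,1)$-subgradients for every $\sigma>0$.
2. The proximal subdifferential $\partial^Pg(x)$ consists of the $x^*$ that are $(\sigma,2)$-subgradients for some $\sigma>0$.

The subdifferential $\partial g(x)$ of convex analysis consists of the $x^*$ with $\langle x^*,y-x\rangle\le g(y)-g(x)$ for all $y\in X$. The Fréchet and proximal normal cones are $N_S^F(x)=\partial^F\delta_S(x)$ and $N_S^P(x)=\partial^P\delta_S(x)$.

As in [16], put

$$S_0=\{x\in S\mid d_S^J(x)=J(x)\}.$$

The problem $\min_J(x,S)$ is *well-posed* if it has exactly one solution and all its minimizing sequences converge to that solution. The *center locally Lipschitz constant* of $J$ at $x\in S$ is

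$$L_x=\inf_{\rho>0}\ \sup_{y\in S,\ 0<\|y-x\|<\rho}\frac{|J(y)-J(x)|}{\|y-x\|},$$

where an empty supremum is $0$.

We include the proof of the classical fact mentioned above.

**Lemma 2.1** *If $h:X\to\mathbb R$ is 1-Lipschitz and $h\le J$ on $S$, then $h\le d_S^J$ on $X$.*

*Proof* For $z\in X$ and $y\in S$ we have $h(z)\le\|z-y\|+h(y)\le\|z-y\|+J(y)$. Take the infimum over $y$. □

## 3 Subdifferentials of perturbed distance functions

We abbreviate $d=d_S^J$ and $f=J+\delta_S$. As in [16], we assume that $S_0\ne\emptyset$. Then $d$ is finite, by Lemma 2.1 applied to $h=J(x_0)-\|\cdot-x_0\|$ with $x_0\in S_0$.

In every proof we translate the reference point $x\in S$ to the origin and subtract a constant from $J$, so that

$$x=0\quad\text{and}\quad J(0)=0.$$

This affects neither the hypotheses nor the subdifferentials, and $x\in S_0$ now means $d(0)=0$. Testing the infimum that defines $d(z)$ at $y=z$ (if $z\in S$) and at $y=0$ gives

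$$d\le f\quad\text{and}\quad d\le\|\cdot\|. \tag{3.1}$$

### 3.1 The convex case

Here a linear minorant suffices. The following is [16, Theorem 3.1].

**Theorem 3.1** *Let $S$ and $J$ be convex, and let $x\in S$. Then*

$$\partial d_S^J(x)\supset\partial(J+\delta_S)(x)\cap\mathbb B^*,$$

*with equality if $x\in S_0$.*

*Proof* Any $x^*\in\partial f(0)\cap\mathbb B^*$ is a 1-Lipschitz minorant of $J$ on $S$. By Lemma 2.1 and $d(0)\le0$ we get $x^*\le d\le d-d(0)$, so $x^*\in\partial d(0)$. Conversely, if $d(0)=0$ and $x^*\in\partial d(0)$, then $x^*\le d$, and (3.1) gives $x^*\in\partial f(0)\cap\mathbb B^*$. □

### 3.2 The nonconvex case

Without convexity, a subgradient gives information only near $x$. We therefore lower the linear minorant slightly and cut it off with a cone.

**Lemma 3.1** *Let $x\in S_0$ and let $\min_J(x,S)$ be well-posed. Suppose that, for some $L\in[0,1)$,*

$$J(y)\ge J(x)-L\|y-x\|\quad\text{for all $y\in S$ near $x$}, \tag{3.2}$$

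*and put $K=2/(1-L)$. If $x^*\in\mathbb B^*$ is a $(\sigma,p)$-subgradient of $J+\delta_S$ at $x$, then it is a $(\sigma K^p,p)$-subgradient of $d_S^J$ at $x$.*

*Proof* Choose $\rho>0$ such that

$$\|y\|+J(y)\ge(1-L)\|y\|\quad\text{and}\quad J(y)\ge\langle x^*,y\rangle-\sigma\|y\|^p\qquad\text{for } y\in S\cap\boldsymbol B(0,\rho). \tag{3.3}$$

The problem $\min_J(0,S)$ has value $0$ and solution $0$. By well-posedness, no minimizing sequence stays outside $\boldsymbol B(0,\rho)$. Hence there is $\eta>0$ such that

$$\|y\|+J(y)\ge\eta\qquad\text{for } y\in S\setminus\boldsymbol B(0,\rho). \tag{3.4}$$

Fix $z\in X$ with $r:=\|z\|<\eta/2$, and define

$$h(y)=\min\{\langle x^*,y\rangle-\sigma(Kr)^p,\ 2r-\|y\|\}.$$

As the minimum of two 1-Lipschitz functions, $h$ is 1-Lipschitz.

We check that $h\le J$ on $S$. Only points $y\in S$ with $\|y\|+J(y)<2r$ need attention. Such a point lies in $\boldsymbol B(0,\rho)$ by (3.4). The first inequality in (3.3) then gives $\|y\|<Kr$, and so the second gives $J(y)\ge\langle x^*,y\rangle-\sigma(Kr)^p\ge h(y)$.

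Since $\langle x^*,z\rangle\le r=2r-\|z\|$, the minimum defining $h(z)$ equals its first entry. By Lemma 2.1,

$$d(z)\ge h(z)=\langle x^*,z\rangle-\sigma K^p\|z\|^p. \qquad\square$$

The main theorem contains Theorems 3.2 and 3.3 of [16].

**Theorem 3.2** *Let $x\in S_0$, and let $\partial^\bullet$ stand for either $\partial^F$ or $\partial^P$.*

1. *We have $\partial^\bullet d_S^J(x)\subset\partial^\bullet(J+\delta_S)(x)\cap\mathbb B^*$.*
2. *Equality holds if $\min_J(x,S)$ is well-posed and $L_x<1$.*

*Proof* (1) The three functions in (3.1) vanish at $0$. So a $(\sigma,p)$-subgradient $x^*$ of $d$ at $0$ is also one of $f$ and of the norm. The former gives $\partial^\bullet d(0)\subset\partial^\bullet f(0)$. The latter gives $\|x^*\|\le1+\sigma t^{p-1}$ for all small $t>0$. Letting $\sigma\to0$ in the Fréchet case, or $t\to0$ in the proximal case, we obtain $\|x^*\|\le1$.

(2) Condition (3.2) holds for any fixed $L\in(L_x,1)$. Let $x^*\in\partial^\bullet f(0)\cap\mathbb B^*$. Apply Lemma 3.1 with $p=1$ and every $\sigma>0$ in the Fréchet case, or with $p=2$ and some $\sigma>0$ in the proximal case. As $K$ does not depend on $\sigma$, we obtain $x^*\in\partial^\bullet d(0)$. □

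We also recover the equalities in [16, Corollaries 3.2 and 3.3].

**Corollary 3.1** *Let $x\in S$, and suppose that $|J(y)-J(x)|\le L\|y-x\|$ for all $y\in S$, where $0\le L<1$. Then (1.2) holds. In particular, for every $x\in S$,*

$$\partial^Fd_S(x)=N_S^F(x)\cap\mathbb B^*\quad\text{and}\quad\partial^Pd_S(x)=N_S^P(x)\cap\mathbb B^*.$$

*Proof* We have $\|y\|+J(y)\ge(1-L)\|y\|$ on all of $S$. Thus $0\in S_0$ and $\min_J(0,S)$ is well-posed, and Theorem 3.2 applies. The last assertion is the case $J\equiv0$. □

We close with a remark on the hypotheses and an example on the constant.

*Remark 3.1* The proofs do not use the completeness of $X$, the closedness of $S$ or the lower semicontinuity of $J$. In Theorem 3.2(2), the assumption $L_x<1$ may be replaced by the one-sided condition (3.2). Taking $p=1+s$ with $s>0$ gives, under the same assumptions, the corresponding formula for the $s$-Hölder subdifferential studied in [13].

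*Example 3.1* For $p=2$, the constant $\sigma K^2$ in Lemma 3.1 cannot be lowered for any $L\in[0,1)$ and $\sigma>0$. Let $X=\mathbb R^2$ with the maximum norm, and put

$$y_t=(\sigma t^2-Lt,\ t),\qquad S=\{y_t\mid 0\le t\le1/\sigma\},\qquad J(y_t)=-Lt.$$

Then $\|y_t\|=t$ and $\|y_t\|+J(y_t)=(1-L)t$. So $0\in S_0$, the problem $\min_J(0,S)$ is well-posed, and (3.2) holds at $0$. The functional $x^*=(1,0)$ has norm one and satisfies $\langle x^*,y_t\rangle=J(y_t)+\sigma\|y_t\|^2$. It is therefore a $(\sigma,2)$-subgradient of $f$ at $0$.

For $0<t\le1/\sigma$, let $z_t=(r,r)$, where $2r=(1-L)t+\sigma t^2$. Then $0<r\le t$ and $z_t-y_t=(t-r,\ r-t)$, so

$$d(z_t)\le t-r-Lt=r-\sigma t^2.$$

Consequently

$$\frac{\langle x^*,z_t\rangle-d(z_t)}{\|z_t\|^2}\ge\frac{\sigma t^2}{r^2}\longrightarrow\frac{4\sigma}{(1-L)^2}=\sigma K^2\qquad\text{as } t\to0.$$

Since $z_t\to0$, the functional $x^*$ is not a $(\sigma',2)$-subgradient of $d$ at $0$ for any $\sigma'<\sigma K^2$.
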